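# When Is Non-Convex Distributionally Robust Optimization under a PL Condition Convex in Disguise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for distributionally robust optimization (DRO) with non-convex losses are commonly derived from the hypothesis that every reweighting of the $n$ losses satisfies a Polyak–Łojasiewicz (PL) condition. A single smooth PL function with a unique minimizer is known to become convex after a change of variables. We ask whether one change of geometry can make all $n$ losses convex at once. For smooth losses with bounded minimizer sets, we find the exact thresholds in $n$. Two losses can always be convexified by a common change of variables. Three losses can always be convexified by an affine connection, but there are three losses for which no Riemannian metric and no convex over-parameterization works. For four losses even connections fail, and the obstruction is the gap between the minimal and maximal tensor products of two cones. One form of convexity survives for every $n$: any two models are joined by a smooth path along which all losses, and hence all DRO objectives, are convex.

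## 1 Introduction

Distributionally robust optimization trains a model against an adversary who reweights the data. Given losses $\ell_1,\dots,\ell_n$ of $n$ examples or groups, it solves
$$\min_{w\in\mathbb R^d}\max_{p\in\Delta_n}\;F_p(w)-h(p),\qquad F_p(w)=\sum_{i=1}^n p_i\ell_i(w),\tag{1}$$
where $\Delta_n$ is the probability simplex, $h$ is a divergence, and a smooth regularizer of $w$ may be included in the losses. Qi, Guo, Xu, Jin and Yang [11] take $h$ to be $\lambda$ times the KL divergence from the uniform weights. They develop an online method for the resulting objective
$$F_{dro}(w)=\lambda\log\Big(\frac1n\sum_{i=1}^n\exp(\ell_i(w)/\lambda)\Big).\tag{2}$$
Their fast rate requires $F_{dro}$ to satisfy a PL condition. Their Lemma 1 deduces this from the hypothesis that *$F_p$ is $\mu$-PL for every $p\in\Delta_n$*.

An easy way to meet this hypothesis is to write strongly convex losses in well-conditioned curvilinear coordinates. Problem (1) is then convex–concave in disguise. For one function, Boumal, Criscitiello and Rebjock [3] showed that such a disguise is always present: a smooth PL function with a unique minimizer is a convex quadratic in suitable global coordinates. However, those coordinates depend on the function. To make (1) convex–concave, the same coordinates must serve every $p$ that the adversary may choose.

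> *If every reweighting of the losses satisfies a PL condition, is there a single geometry in which all the losses are convex?*

We answer this question for four nested notions of geometry, under Assumption 1 below. Our contributions are the following.

1. For every $n$, there is a second-order differential equation, called a spray, along whose solutions all losses are strictly convex. Any two models are joined by a solution (Theorem 1).
2. For $n=2$, one global change of variables makes both losses strictly convex (Theorem 2).
3. We give an exact pointwise criterion for strict convexity under an affine connection. It always holds for $n=3$, and it fails for four quartic polynomials (Theorem 3).
4. There are three losses on the plane that no Riemannian metric makes convex. No parameterization by a convex set, of any dimension, makes them convex either (Theorem 4).

**Table 1.** Does the PL condition for all reweightings guarantee a common convexifying geometry?

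| Geometry | $n=1$ [3] | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| Change of variables | yes | **yes** | **no** | **no** |
| Riemannian metric | yes | **yes** | **no** | **no** |
| Affine connection | yes | **yes** | **yes** | **no** |
| Spray | yes | **yes** | **yes** | **yes** |

## 2 Related Work

The PL condition is a standard substitute for strong convexity [8]. For min-max problems, it is imposed uniformly in the opponent's variable in [10, 17], and [11] specializes this hypothesis to DRO. These papers use it to prove convergence rates. We study which families of losses satisfy it.

The closest work is [3]. Besides the normal form mentioned above (their Theorem 1.1), it proves that every smooth PL function on $\mathbb R^d$ is geodesically convex in some complete Riemannian metric (their Theorem 1.10). Sontag [14] extends the normal form to weaker gradient-dominance conditions. Wang and Ye [16] give criteria for one function to be convex under a connection or a metric. All of these results concern a single function, and Table 1 shows how far they extend to families. Like [16], we glue local connections by a partition of unity. Like [3], we extend a local chart along a flow.

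Hidden convexity yields global guarantees for first-order methods [5]. For constrained problems, Fatkhullin, He, Lan and Wolf [6] assume one transformation for the objective and the constraint, and they prove NP-hardness when the two transformations may differ. Theorem 2 gives a condition under which a common transformation exists.

A first-order version of our question has a positive answer for every $n$. Martínez-Legaz [9] proved that finitely many functions are invex, in the sense of [4], with a common kernel exactly when all their nonnegative combinations are invex. A kernel need not come from a geometry, and that result has no threshold in $n$.

Several of our tools are borrowed. The difference of two losses is the canonical link of binary prediction [12], and we use it as a coordinate. Our three-loss example uses Savage's representation of scoring rules [13]. Convex functions were used to prove geodesic connectedness by Gordon [7] and by Alexander and Karr [1]. Theorem 3(c) relies on the theorem of Aubrun, Lami, Palazuelos and Plávala on tensor products of cones [2]. Our explicit four-loss example does not need that theorem.

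## 3 Preliminaries

Smooth means $C^\infty$. We write $\ell=(\ell_1,\dots,\ell_n)$ and $V(p)=\inf F_p$. Inequalities between vectors are coordinatewise.

**Assumption 1.** The losses $\ell_i:\mathbb R^d\to\mathbb R$ are smooth and bounded below, and:

(a) there is $\mu>0$ with $2\mu(F_p(w)-V(p))\le\|\nabla F_p(w)\|^2$ for all $p\in\Delta_n$ and all $w$;

(b) for at least one $p\in\Delta_n$, the set of minimizers of $F_p$ is bounded.

We call such losses a **PL family**.

**Remark:** Part (a) is the hypothesis of [11, Lemma 1]. Some condition like (b) is needed for a change of variables even when $n=1$, because an unbounded minimizer set can be an exotic manifold [3, Corollary 1.7]. Our counterexamples satisfy both parts.

**Lemma 1.** *Under Assumption 1(a), every $\ell_i$ is constant on the set of minimizers of every $F_p$. If (b) also holds, then each $F_p$ is coercive and has exactly one critical point $w(p)$. This point depends smoothly on $p$, and $\nabla^2F_p(w(p))\succ0$.*

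We call the compact set $P=\{w(p):p\in\Delta_n\}$ the Pareto set.

**Remark:** The first statement is a form of the Danskin-type lemma in [10]. It shows that for unregularized square losses with two linearly independent feature vectors, the PL constant must depend on $p$. A restriction $p_i\ge p_0$, as in [11, Lemma 2], fits our setting if we take the vertices of the smaller simplex as the losses.

**Definition 1.** A **spray** is a map $S:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ that is smooth for $v\ne0$ and satisfies $S(w,tv)=t^2S(w,v)$ for all $t\in\mathbb R$. Its **geodesics** are the solutions of $\ddot\gamma=S(\gamma,\dot\gamma)$. The second derivative of a function $f$ along a geodesic through $w$ with velocity $v$ is
$$\mathcal H_Sf(w,v)=v^\top\nabla^2f(w)v+\langle\nabla f(w),S(w,v)\rangle .$$
The spray **convexifies** the family if $\mathcal H_S\ell_i\ge0$ for all $i$. It does so **strictly** if these inequalities are strict for $v\ne0$. It is **affine** if $S(w,\cdot)$ is a quadratic map for each $w$.

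Affine sprays are the geodesic equations of torsion-free affine connections. Every Riemannian metric defines one, and every change of variables defines a Riemannian metric. Thus each row of Table 1 is more general than the row above it.

## 4 Basic Result: Convex Paths for Any Number of Losses

**Theorem 1.** *Every PL family is strictly convexified by some spray. For every spray that strictly convexifies it, any two points of $\mathbb R^d$ are joined by a geodesic.*

**Remark:** A supremum of convex functions is convex. Hence the primal objective of (1) is convex along these paths for every $h$, and (2) is convex along them for every $\lambda$. The paths depend on neither choice.

**Remark:** Our positive results use only that each $F_p$ is coercive and has a unique critical point, at which its Hessian is positive definite. For coercive losses this property is also necessary for the conclusion of Theorem 1. Indeed, $\mathcal H_SF_p$ is the ordinary Hessian at a critical point, and $F_p$ strictly increases along every geodesic leaving that point.

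## 5 Stronger Geometries and Their Thresholds

### 5.1 A Change of Variables for Two Losses

**Theorem 2.** *Consider a PL family with $n\le2$, or a PL family of any size whose losses share a minimizer. There are a bounded open convex set $C\subset\mathbb R^d$ and a diffeomorphism $\Phi:C\to\mathbb R^d$ such that $\nabla^2(\ell_i\circ\Phi)\succ0$ on $C$ for every $i$.*

For two losses, the Pareto set is an arc or a point. We straighten a neighborhood of it into a ball. We then compress the rest of $\mathbb R^d$ into a thin shell around that ball.

**Remark:** In contrast to the case $n=1$, one cannot require $C=\mathbb R^d$. On the line, take $\ell_1'(w)=w$ and $\ell_2'(w)=w(2+\sin w)$. This is a PL family, since $|F_p'|\ge|w|$ and $F_p-V(p)\le3w^2/2$. Suppose an increasing $\Phi$ convexifies both losses, and write $u(w)=\Phi'(\Phi^{-1}(w))$. Both $wu(w)$ and $wu(w)(2+\sin w)$ are nondecreasing. Hence $wu(w)$ at least triples on each interval $[\pi/2+2k\pi,\,3\pi/2+2k\pi]$ with $k\ge0$. So $\int_1^\infty dw/u(w)<\infty$, and $C$ is bounded above.

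### 5.2 An Exact Criterion for Affine Connections

Fix $w$, and put $a_i=\nabla\ell_i(w)$ and $H_i=\nabla^2\ell_i(w)$. The weights that make $w$ stationary form the cone
$$K(a)=\Big\{p\in\mathbb R^n_+:\sum_ip_ia_i=0\Big\}.$$
Lemma 1 says that $\sum_ip_iH_i\succ0$ for every nonzero $p\in K(a)$. A connection requires the analogous positivity when the weights are matrices.

**Definition 2.** A **matrix weight** at $w$ is a nonzero tuple $(X_1,\dots,X_n)$ of positive semidefinite $d\times d$ matrices with $\sum_i(a_i)_kX_i=0$ for $k=1,\dots,d$. Its **value** is $\sum_i\operatorname{tr}(X_iH_i)$.

A cone is *simplicial* if it is generated by linearly independent vectors. This includes the cone $\{0\}$.

**Theorem 3.**

*(a) A family of smooth losses is strictly convexified by an affine spray if and only if every matrix weight at every point has positive value. If some matrix weight has negative value, no affine spray convexifies the family, even non-strictly.*

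*(b) In a PL family, all matrix weights at $w$ have positive value whenever $K(a)$ is simplicial. This is the case if $n\le3$, or if the gradients at $w$ have rank at least $n-2$. In particular, every PL family of three losses is strictly convexified by an affine spray.*

*(c) Let $d\ge2$, and let $a_1,\dots,a_n\in\mathbb R^d$ be any vectors for which $K(a)$ is not simplicial. Then some PL family of quartic polynomials has these gradients at $0$ and has a matrix weight of negative value there. Such families exist for all $n\ge4$ and $d\ge2$.*

The next lemma turns data at a single point into a global PL family.

**Lemma 2.** *Let $a_i\in\mathbb R^d$ and symmetric matrices $H_i$ satisfy $\sum_ip_iH_i\succ0$ for all nonzero $p\in K(a)$. For all large $R$, the losses*
$$\ell_i(w)=\langle a_i,w\rangle+\tfrac12w^\top H_iw+\tfrac R4\|w\|^4$$
*form a PL family.*

**Example.** Let $d=2$, $a_1=a_2=(1,0)$ and $a_3=a_4=(-1,0)$. Put
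$$J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J'=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad H_{1,2}=3I\pm4J,\quad H_{3,4}=3I\pm4J'.$$
The cone $K(a)$ is generated by the four vectors $e_i+e_j$ with $i\le2<j$. Each corresponding matrix $H_i+H_j$ has eigenvalues $6\pm4\sqrt2>0$, so Lemma 2 applies.

Now take $X_{1,2}=(I\mp J)/2$ and $X_{3,4}=(I\mp J')/2$. Then $X_1+X_2=X_3+X_4$, and each $\operatorname{tr}(X_iH_i)$ equals $-1$. This is a matrix weight of value $-4$. The matrices $J,J'$ are the observables familiar from the CHSH inequality in quantum theory.

### 5.3 Three Losses without a Convexifying Metric

If an affine spray $S$ strictly convexifies a family, then $x\mapsto w+x+\frac12S(w,x)$ is a convexifying chart near $w$. By Theorem 3(b), any obstruction for three losses must therefore be global.

Identify $\mathbb R^2$ with the plane $\Pi=\{w\in\mathbb R^3:\sum_iw_i=1\}$, and read indices modulo 3. Let
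$$b_1=(-2,4,1),\quad b_2=(1,-2,4),\quad b_3=(4,1,-2),\qquad\text{so that}\quad b_j+2b_{j+1}=9e_{j+2}.\tag{3}$$
Set $\eta=10^{-4}$. Choose a smooth convex function $\chi$ that vanishes exactly on $(-\infty,0]$ and has $\chi'=1$ on $[\eta,\infty)$. Define
$$\varphi(w)=\sum_j\chi(-\langle b_j,w\rangle)+\frac\eta2\|w\|^2,\qquad\psi(w)=\sum_i\chi(-w_i),$$
$$\ell_i(w)=-\varphi(w)-\langle\nabla\varphi(w),e_i-w\rangle+R\psi(w).\tag{4}$$

**Theorem 4.** *For all large $R$, the losses (4) form a PL family on $\Pi$ with the following properties.*

*(a) No Riemannian metric on $\Pi$, complete or not, makes all three losses geodesically convex.*

*(b) Let $C$ be a convex subset of any real vector space, and let $\Phi:C\to\Pi$ be any surjection. Then some $\ell_i\circ\Phi$ is not convex.*

**Remark:** On $\Delta_3$, the vector $\ell(w)$ lies close to a tripod with tips $b_1,b_2,b_3$. By (3), convexity along a shortest path from tip $j$ to tip $j+1$ forces arm $j$ to be twice as long as arm $j+1$. This cannot hold cyclically. A metric could try to escape by making the center of the tripod large. The proof excludes this using the non-planarity of the graph $K_{3,3}$.

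Repeating a loss extends both counterexamples to larger $n$. Theorems 1–4 therefore give every entry of Table 1.

## 6 Conclusion

We determined when a PL condition on all reweightings amounts to convexity in disguise. Changes of variables and Riemannian metrics always suffice exactly up to two losses, and affine connections exactly up to three. Sprays suffice for any number. Hence the hypothesis of [11, Lemma 1] covers min-max problems that no reparameterization of the model makes convex–concave.

Two questions remain open. Our positive results do not cover unbounded minimizer sets, which occur in over-parameterized models. Also, our proof of Theorem 4(a) is specific to the plane, and we do not know whether three losses can exclude all Riemannian metrics in every dimension.

# Appendix

**Cited results.** Besides textbook material, we use four facts.

- **(F1)** A smooth $\mu$-PL function $f$ on $\mathbb R^d$ attains its minimum, and $f-\min f\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min f)^2$ [3, Lemma 2.1].
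- **(F2)** If the minimizer set of such a function is compact, it is a single point [3, Corollary 1.4].
- **(F3)** Let $C_1,C_2$ be closed, pointed, generating convex cones in finite-dimensional spaces, neither of them simplicial. Then some tensor $X$ satisfies $(f_1\otimes f_2)(X)\ge0$ for all $f_1\in C_1^*$ and $f_2\in C_2^*$, but lies outside the closed cone $\operatorname{conv}\{x_1\otimes x_2:x_k\in C_k\}$ [2, Theorem A].
- **(F4)** For every continuous map from $K_{3,3}$ to the plane, two edges with no common vertex have intersecting images. This follows from the Hanani–Tutte theorem [15]. Otherwise, a small perturbation would give a drawing of $K_{3,3}$ in which no two such edges cross.

## A Proof of Lemma 1

Let $w$ and $w'$ minimize $F_p$, and put $q=(1-t)p+te_i$ with $0<t\le1$. Then $\nabla F_q(w)=t\nabla\ell_i(w)$, so
$$t\big(\ell_i(w)-\ell_i(w')\big)=F_q(w)-F_q(w')\le\frac{t^2}{2\mu}\|\nabla\ell_i(w)\|^2.$$
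Dividing by $t$ and letting $t\to0$ gives $\ell_i(w)\le\ell_i(w')$. Equality follows by symmetry.

Now let $F_{p^0}$ have a bounded minimizer set. By (F1) it is coercive. It is constant on the minimizer set of any $F_p$, so that set is compact. By (F2), the set is a single point $w(p)$.

The PL inequality shows that every critical point is a minimizer. By (F1), $F_p$ is coercive and $\nabla^2F_p(w(p))\succeq\mu I$. The implicit function theorem gives smooth dependence on $p$. ∎

## B Proof of Theorem 1

**Existence of the spray.** Fix $w$ and a unit vector $v$. We claim that some $s\in\mathbb R^d$ satisfies
$$v^\top\nabla^2\ell_i(w)v+\langle\nabla\ell_i(w),s\rangle>0\quad\text{for all }i.\tag{5}$$
As $s$ varies, the left sides of (5) trace an affine subspace of $\mathbb R^n$. Suppose it misses the open positive orthant. Separation then gives $p\in\Delta_n$ with $\nabla F_p(w)=0$ and $v^\top\nabla^2F_p(w)v\le0$, contrary to Lemma 1.

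The solutions of (5) form a convex set, and each remains a solution for nearby $(w,\pm v)$. A partition of unity on $\mathbb R^d\times\mathbb{RP}^{d-1}$ gives a smooth solution $s(w,\pm v)$. Set $S(w,v)=\|v\|^2s(w,\pm v/\|v\|)$ and $S(w,0)=0$.

**A bound on geodesics.** Let $S$ be any strictly convexifying spray. By homogeneity, $S$ is $C^1$ on $\mathbb R^{2d}$. So its flow is $C^1$, and a nonconstant geodesic never has zero velocity.

Put $f=\ell_1$, and let $\Omega=\{f\le\beta\}$ be a nonempty sublevel set. It is compact, so there are $c,M>0$ with $\mathcal H_Sf\ge c\|v\|^2$ and $\|S\|\le M\|v\|^2$ over $\Omega$.

Let $\gamma:[0,1]\to\mathbb R^d$ be a nonconstant geodesic with endpoints in $\Omega$. It stays in $\Omega$ by convexity. Let $\sigma$ be its Euclidean arc length, $u=\|\dot\gamma\|$ and $y=\frac d{dt}f(\gamma)$. Then
$$\Big|\frac{d\log u}{d\sigma}\Big|\le M,\qquad\frac{dy}{d\sigma}\ge cu,\qquad\frac{df}{d\sigma}=\frac yu.$$
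If $y(\sigma_0)\ge0$ and $\sigma\ge\sigma_0+1$, these inequalities give
$$y(\sigma)\ge c\int_{\sigma-1}^\sigma u\ge ce^{-M}u(\sigma).$$
Hence the part of $\gamma$ on which $y\ge0$ has length at most $L:=1+e^M(\beta-\min f)/c$. Reversing time gives the same bound for the part on which $y\le0$.

The total length is thus at most $2L$. Since the duration is 1, we have $u\le2L$ at some time. It follows that $u\le2Le^{2ML}$ at all times.

**Connectedness.** Let $\gamma_{w,v}$ be the geodesic with initial position $w$ and velocity $v$. Let $D\subset\mathbb R^{2d}$ be the open set of $(w,v)$ for which it exists on $[0,1]$. Define the $C^1$ map
$$E:D\to\mathbb R^{2d},\qquad E(w,v)=(w,\gamma_{w,v}(1)).$$

This map is proper. Indeed, suppose $E(w_k,v_k)$ is bounded. By the preceding bound, the trajectories $(\gamma,\dot\gamma)$ lie in one compact set, so a subsequence of $(w_k,v_k)$ converges. The trajectory from the limit stays in that compact set for as long as it exists in $[0,1]$. It therefore exists on all of $[0,1]$, and the limit belongs to $D$.

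A proper map has a Brouwer degree. Let $w^*$ be the minimizer of $f$. By convexity, the only geodesic from $w^*$ to itself is constant, so $E^{-1}(w^*,w^*)=\{(w^*,0)\}$. Since $E(w,tv)=(w,\gamma_{w,v}(t))$, the derivative of $E$ at $(w^*,0)$ is $\begin{pmatrix}I&0\\I&I\end{pmatrix}$. The degree is 1, so $E$ is surjective. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 2

Let $B$ be the open unit ball of $\mathbb R^d$. The theorem follows from the next two lemmas.

**Lemma 3.** *Under the hypotheses of Theorem 2, there is a diffeomorphism $\Phi_0$ from a neighborhood of $\bar B$ onto an open subset of $\mathbb R^d$ such that $P\subset\Phi_0(B)$ and $\nabla^2(\ell_i\circ\Phi_0)\succ0$ on $\bar B$ for all $i$.*

*Proof.* If the losses share a minimizer, then $P$ is that point and all Hessians are positive definite there. An affine map onto a small ball suffices.

Otherwise $n=2$. Put $\tau=\ell_1-\ell_2$, and write $F_q=\ell_2+q\tau$ with minimizer $w(q)$, for $q\in[0,1]$. We have $\nabla\tau(w(q))\ne0$, since otherwise both gradients would vanish at $w(q)$. Differentiating $\nabla F_q(w(q))=0$ gives
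$$\frac d{dq}\tau(w(q))=-\nabla\tau^\top(\nabla^2F_q)^{-1}\nabla\tau<0.$$
So $P=\gamma(I)$ for a compact interval $I$ and a smooth curve $\gamma$, defined near $I$, with $\tau(\gamma(x))=x$.

Choose a smooth $d\times(d-1)$ matrix $W(x)$ whose columns are a basis of $\nabla\tau(\gamma(x))^\perp$. Near $P$, define
$$G(w)=\Big(\tau(w),\;W(\tau(w))^\top\big(w-\gamma(\tau(w))\big)\Big).$$
At a point of $P$, the equation $DG\,v=0$ forces $v\perp\nabla\tau$ and $W^\top v=0$, so $v=0$. Also, $G$ is injective on the compact set $P$. It is therefore a diffeomorphism from a neighborhood of $P$ onto a neighborhood of the segment $I\times\{0\}$.

In these coordinates $\tau$ is linear. Thus $\ell_1$, $\ell_2$ and all the $F_q$ have the same Hessian. At $G(w(q))$ this Hessian is positive definite, because $w(q)$ is a nondegenerate minimizer of $F_q$. It remains positive definite on a thin closed ellipsoid that contains the segment in its interior. Compose $G^{-1}$ with an affine map from $\bar B$ onto that ellipsoid. ∎

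**Lemma 4.** *If a PL family admits a map $\Phi_0$ as in Lemma 3, then it admits a map $\Phi$ as in Theorem 2.*

*Proof.* Write $c_i=\ell_i\circ\Phi_0$, $\Sigma=\Phi_0(\partial B)$ and $O=\mathbb R^d\setminus\Phi_0(B)$.

**Step 1: a common ascent flow.** At a point $w\notin P$, the convex hull of the gradients does not contain $0$. So some direction has positive inner product with every gradient.

If $w=\Phi_0(x)\in\Sigma$, this direction can be chosen to point outward. To see this, let $w'$ minimize the coercive function $\max_i(\ell_i(\cdot)-\ell_i(w))$. Then $\ell(w')\le\ell(w)$. There is no common descent direction at $w'$, so $w'\in P$ and $w'=\Phi_0(x')$ for some $x'\in B$. Strict convexity gives
$$\langle\nabla c_i(x),x-x'\rangle>c_i(x)-c_i(x')\ge0,$$
and $x-x'$ points strictly out of $B$ at $x$.

A partition of unity now gives a smooth field $Z$ on $\mathbb R^d\setminus P$ with $\|Z\|\le1$ and $\langle\nabla\ell_i,Z\rangle>0$, pointing strictly outward along $\Sigma$. For $\theta\in\partial B$, let $\Psi(t,\theta)$ be its trajectory from $\Phi_0(\theta)$.

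Forward trajectories remain in $O$, exist for all time, and never return to $\Sigma$. The backward trajectory from any $w\in O$ reaches $\Sigma$. This is because $\langle\nabla\ell_1,Z\rangle$ has a positive lower bound on the compact set $O\cap\{\ell_1\le\ell_1(w)\}$. Hence, for a small $\delta>0$, $\Psi$ is a diffeomorphism from $(-\delta,\infty)\times\partial B$ onto a neighborhood of $O$. The part $t\ge0$ maps onto $O$.

**Step 2: the Hessian after a change of speed.** Near $\partial B$, define $(s(x),\theta(x))=\Psi^{-1}(\Phi_0(x))$. The function $s$ is a smooth positive multiple of $\|x\|^2-1$. Consider the shell $A=\{0\le s\le t_0\}$. For small $t_0>0$, the form $\nabla^2s$ is positive definite on $T_x=\ker ds(x)$ for all $x\in A$. Also, the sets
$$C_b=\bar B\cup\{0<s<b\},\qquad0<b\le t_0,$$
are convex, because their boundaries are $C^2$-close to the sphere.

Fix $i$. All choices below are made for the finitely many $i$ at once. Put $f(t,x)=\ell_i(\Psi(t,\theta(x)))$, so that $f_t>0$. Suppose a function $\zeta$ has $\zeta=t$, $\zeta'=u$ and $\zeta''=\kappa u^2$ at $s(x)$. The Hessian of $x\mapsto f(\zeta(s(x)),x)$ is then the quadratic form
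$$Q_{x,t,u,\kappa}[v]=\nabla_x^2f[v]+uf_t\nabla^2s[v]+2u\,ds(v)\langle\nabla_xf_t,v\rangle+u^2(f_{tt}+\kappa f_t)\,ds(v)^2.\tag{6}$$
On the sphere, $Q_{x,0,1,0}=\nabla^2c_i(x)\succ0$. Moreover, $Q$ is nondecreasing in $\kappa$. After shrinking $t_0$, we therefore have
$$Q_{x,t,u,\kappa}\succ0\quad\text{for }x\in A,\ 0\le t\le t_0,\ 1\le u\le e^{t_0},\ \kappa\ge0.\tag{7}$$

On $T_x$, only the first two terms of (6) remain. Hence there are functions $U\ge1$ and $m>0$ on $[0,\infty)$, with $U$ and $1/m$ locally bounded and $U=1$ on $[0,t_0]$, such that
$$Q[v]\ge m(t)\,u\|v\|^2\quad\text{for }x\in A,\ v\in T_x,\ u\ge U(t).$$
For $t\le t_0$, this follows from (7) at $u=1$ by adding the term $(u-1)f_t\nabla^2s$. For $t>t_0$, choose $U(t)$ so that the second term of (6) dominates the first.

Write a general vector as $v=v_T+\alpha\nabla s/\|\nabla s\|^2$ with $v_T\in T_x$. For $u\ge U(t)$, formula (6) gives
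$$Q[v]\ge m(t)u\|v_T\|^2-M(t)u|\alpha|\|v_T\|+u^2\big(\kappa f_t-M(t)\big)\alpha^2,$$
where $M$ is locally bounded and independent of $u$ and $\kappa$. Since $u\ge1$, the right side is positive for $v\neq0$ once $\kappa f_t>M+M^2/(4m)$. So there is a locally bounded function $N$ with
$$Q_{x,t,u,\kappa}\succ0\quad\text{for }x\in A,\ t\ge0,\ u\ge U(t),\ \kappa\ge N(t).\tag{8}$$

**Step 3: choice of the speed.** Take $N_0\ge\max\{1+1/t_0,\ \sup_{[0,t_0]}N\}$, and put $t_1=t_0/N_0<t_0$. Choose a smooth function $\kappa\ge0$ on $\mathbb R$ such that:

- $\kappa=0$ on $(-\infty,0]$, and $\kappa\le N_0$ on $[0,t_1]$;
- $\kappa(t)\ge\max\{N_0,N(t)\}$ for $t\ge t_1$;
- $u(t):=\exp\int_0^t\kappa$ satisfies $u(t)\ge U(t)$ for $t\ge0$.

The last condition is automatic for $t\le t_0$. It is met for larger $t$ by increasing $\kappa$ on $(t_1,\infty)$.

Solve $\zeta'=u(\zeta)$ with $\zeta(0)=0$. Then $\zeta(s)=s$ for $s\le0$, and $\zeta''=\kappa(\zeta)u(\zeta)^2$. The solution tends to infinity as $s$ approaches
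$$b=\int_0^\infty\frac{dt}{u(t)}\le t_1+\frac1{N_0}\le t_0.$$

Define $\Phi=\Phi_0$ on $\bar B$, and $\Phi(x)=\Psi(\zeta(s(x)),\theta(x))$ for $0<s(x)<b$. The two formulas agree for small $s\le0$, so $\Phi$ is a diffeomorphism from $C_b$ onto $\mathbb R^d$. In the shell, the Hessian of $\ell_i\circ\Phi$ is positive definite by (7) where $\zeta\le t_1$, and by (8) where $\zeta\ge t_1$. ∎

### C.2 Proof of Lemma 2

Write $a_p=\sum_ip_ia_i$ and $H_p=\sum_ip_iH_i$, and let $\Lambda>0$ bound every $\|H_i\|$. By compactness of $\Delta_n$, there is $\delta>0$ such that $\|a_p\|\le\delta$ implies $H_p\succ0$. Take any $R$ with $2\Lambda\sqrt{\Lambda/R}\le\delta$.

Let $w$ be a critical point of $F_p$. Then $a_p=-Mw$, where $M=H_p+R\|w\|^2I$. If $R\|w\|^2>\Lambda$, then $M\succ0$. Otherwise $\|a_p\|\le2\Lambda\sqrt{\Lambda/R}\le\delta$, and again $M\succ0$. Expanding both sides verifies that
$$F_p(w')-F_p(w)=\tfrac12(w'-w)^\top M(w'-w)+\tfrac R4\big(\|w'\|^2-\|w\|^2\big)^2.$$
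So $w$ is the unique minimizer, and its Hessian $M+2Rww^\top$ is positive definite. A minimizer exists by coercivity.

It remains to find a uniform PL constant. Suppose the ratio $\|\nabla F_p(w)\|^2/(F_p(w)-V(p))$ tends to zero along a sequence $(p_k,w_k)$ of non-minimizers. The ratio tends to infinity as $\|w\|\to\infty$, uniformly in $p$. So we may assume $(p_k,w_k)\to(p,w)$, and then $\nabla F_p(w)=0$.

There are $m>0$ and a ball around $w$ on which $F_{p_k}$ is $m$-strongly convex for all large $k$. This ball eventually contains $w_k$. By the implicit function theorem, it also contains the minimizer of $F_{p_k}$. The ratio is then at least $2m$, a contradiction. ∎

### C.3 Proof of Theorem 3

**(a)** At $w$, an affine spray has the form $S(w,v)=(v^\top\Gamma_kv)_{k\le d}$ with symmetric matrices $\Gamma_k$. The matrix of $\mathcal H_S\ell_i$ is
$$H_i^\Gamma=H_i+\sum_k(a_i)_k\Gamma_k.$$
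For every $\Gamma$, the value of a matrix weight equals $\sum_i\operatorname{tr}(X_iH_i^\Gamma)$. The value is therefore nonnegative if $S$ convexifies the family, and positive if it does so strictly.

Conversely, suppose no $\Gamma$ makes all $H_i^\Gamma$ positive definite. Separate the affine space $\{(H_i^\Gamma)_i\}$ from the open cone of tuples of positive definite matrices. This gives a nonzero tuple $X_i\succeq0$ with $\sum_i\operatorname{tr}(X_iH_i^\Gamma)\le0$ for all $\Gamma$. An affine function of $\Gamma$ that is bounded above is constant. So $X$ is a matrix weight of nonpositive value.

Thus, if all values are positive, a strict solution $\Gamma$ exists at every point. It remains a solution nearby, and the solutions form a convex set. A partition of unity gives a global affine spray.

**(b)** Let $K(a)$ be generated by linearly independent vectors $p^1,\dots,p^r\in\Delta_n$. Choose $\xi^1,\dots,\xi^r\in\mathbb R^n$ with $\langle\xi^j,p^k\rangle=\delta_{jk}$. Given a matrix weight $X$, put $Y_j=\sum_i\xi^j_iX_i$.

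For every $v$, the vector $(v^\top X_iv)_i$ belongs to $K(a)$. It therefore equals $\sum_j(v^\top Y_jv)p^j$, with nonnegative coefficients. Hence $Y_j\succeq0$ and $X_i=\sum_jp^j_iY_j$, and some $Y_j$ is nonzero. In particular, there is no matrix weight when $r=0$. By Lemma 1,
$$\sum_i\operatorname{tr}(X_iH_i)=\sum_j\operatorname{tr}\big(Y_j\nabla^2F_{p^j}(w)\big)>0.$$

If the gradients have rank at least $n-2$, then $K(a)$ is a closed pointed cone of dimension at most two, so it is simplicial. For $n\le3$, the only other case is $n=3$ with all gradients zero. In that case $K(a)=\mathbb R^3_+$, which is also simplicial.

**(c)** The cone of real positive semidefinite $d\times d$ matrices is not simplicial for $d\ge2$. Apply (F3) to this cone and to $K(a)$, viewed inside its linear span.

The resulting tensor is a nonzero tuple $(X_i)$ of symmetric matrices. It satisfies $\sum_i(a_i)_kX_i=0$ for all $k$, because these linear relations hold on the span of $K(a)$. The coordinate functionals are nonnegative on $K(a)$, so $X_i\succeq0$. Thus $X$ is a matrix weight.

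Separating $X$ from the closed cone in (F3) gives symmetric matrices $H_i$ with
$$\sum_i\operatorname{tr}(X_iH_i)<0\qquad\text{and}\qquad\sum_ip_iH_i\succeq0\quad\text{for all }p\in K(a).$$
Add a small positive multiple of $I$ to every $H_i$ and apply Lemma 2.

For the last assertion, use the example in Section 5.2. To increase $d$, pad each $H_i$ with an identity block, and pad $a_i$ and $X_i$ with zeros. To increase $n$, repeat a loss. ∎

### C.4 Proof of Theorem 4

**The PL condition.** We have $\eta I\preceq\nabla^2\varphi\preceq LI$ for some $L\ge\eta$. The function $\psi$ is convex and nonnegative, and its zero set in $\Pi$ is $\Delta_3$. For $p\in\Delta_3$,
$$F_p(w)=-\varphi(w)-\langle\nabla\varphi(w),p-w\rangle+R\psi(w).$$
Its unique minimizer is $w=p$, and $V(p)=-\varphi(p)$. With $r=\|w-p\|$, we have $F_p(w)-V(p)\le\frac L2r^2+R\psi(w)$. Also,
$$\langle\nabla F_p(w),w-p\rangle=(w-p)^\top\nabla^2\varphi(w)(w-p)+R\langle\nabla\psi(w),w-p\rangle\ge\eta r^2+R\psi(w).\tag{9}$$
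For $r>0$, it follows that
$$\|\nabla F_p(w)\|^2\ge\Big(\eta r+\frac{R\psi(w)}r\Big)^2\ge\eta^2r^2+2\eta R\psi(w)\ge\frac{2\eta^2}L\big(F_p(w)-V(p)\big).$$
So Assumption 1 holds with $\mu=\eta^2/L$.

**Lemma 5.** *For all large $R$:*

*(i) $\|\ell(e_j)-b_j\|_\infty\le2\eta$ for each $j$;*

*(ii) if $\eta\le t\le1$ and two of the three losses are at most $t$ at $w\in\Pi$, then $\|\ell(w)\|_\infty\le14t$.*

*Proof.* Put $u_j=-\langle b_j,w\rangle$ and $\ell^0=\ell-R\psi\mathbf 1$. The function $\ell^0$ does not depend on $R$. Expanding (4) gives
$$\ell_i^0(w)=\sum_j\chi'(u_j)(b_j)_i+\sum_j\big(u_j\chi'(u_j)-\chi(u_j)\big)+\frac\eta2\big(\|w-e_i\|^2-1\big).$$
On $\Delta_3$, equation (3) gives $u_j+2u_{j+1}\le0$, so at most one $u_j$ is positive. Also, $0\le u\chi'(u)-\chi(u)\le\eta$ for all $u$, and the last term has absolute value at most $\eta/2$ on $\Delta_3$. Hence on $\Delta_3$ the vector $\ell^0$ is within $3\eta/2$, in the sup norm, of the tripod
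$$T=\{sb_j:0\le s\le1,\ j=1,2,3\}.$$
At $w=e_j$ we have $u_j=2$ and $\chi'(u_j)=1$, which proves (i).

Let $U$ be an open neighborhood of $\Delta_3$ in $\Pi$ on which $\ell^0$ is within $2\eta$ of $T$. Convexity of $\varphi$ gives $\ell_i^0\ge-\varphi(e_i)\ge-3$ everywhere. The function $\psi$ has a positive lower bound on $\Pi\setminus U$. So for large $R$, all three losses exceed 1 outside $U$.

A point $w$ as in (ii) therefore lies in $U$. There $\ell(w)$ is within $2\eta$ of $sb_j+y\mathbf 1$ for some $j$ and some $s,y\ge0$. One of the two small losses has an index $i\ne j$, and $(b_j)_i\ge1$. Hence $s+y\le t+2\eta\le3t$, and $\|\ell(w)\|_\infty\le4(s+y)+2\eta\le14t$. ∎

**Proof of (a).** Suppose a Riemannian metric makes all three losses convex along its geodesics.

*Step 1: shortest paths.* Choose a sublevel set $Y$ of $\ell_1$ that contains $e_1,e_2,e_3$. It is compact, and by (9) it is star-shaped about $e_1$. Let $\rho$ be the distance on $Y$ given by the infimum of the Riemannian lengths of paths in $Y$.

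Sufficiently close points of $Y$ are joined by a minimizing geodesic, which stays in $Y$ because $\ell_1$ is convex. So $\rho$ agrees locally with the Riemannian distance, and $(Y,\rho)$ is a compact length space. Any two of its points are therefore joined by a shortest path. Such a path is locally minimizing, so it is a geodesic when parameterized on $[0,1]$ at constant speed. All three losses are convex along it.

*Step 2: three separated points with small losses.* Let $D_j=\rho(e_j,e_{j+1})$ and $D=D_1+D_2+D_3$. Let $m_j$ be the point at parameter $2/3$ on a shortest path from $e_j$ to $e_{j+1}$. By convexity, Lemma 5(i) and (3),
$$\ell(m_j)\le\tfrac13b_j+\tfrac23b_{j+1}+2\eta\mathbf 1=3e_{j+2}+2\eta\mathbf 1.$$
Lemma 5(ii) then gives
$$\|\ell(m_j)\|_\infty\le28\eta.\tag{10}$$
By the triangle inequality,
$$\rho(m_{j-1},m_j)\ge\rho(e_j,m_j)-\rho(e_j,m_{j-1})=\tfrac23D_j-\tfrac13D_{j-1}.$$
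These three lower bounds sum to $D/3$. So two of the points $m_j$, which we call $z_1$ and $z_3$, are at distance at least $D/9$. Let $z_2$ be the midpoint of a shortest path between them. Then, for all $j,k$ and all $k'\ne k$,
$$\ell(z_k)\le28\eta\mathbf 1,\qquad\rho(z_k,z_{k'})\ge D/18,\qquad\rho(z_k,e_j)\le D.\tag{11}$$
For the last bound, note that $z_1$, $z_3$ and all $e_j$ lie on a closed curve of length $D$. Their mutual distances are thus at most $D/2$, and $\rho(z_1,z_2)\le D/4$.

*Step 3: planarity.* Join each $z_k$ to each $e_j$ by a shortest path. This defines a continuous map from $K_{3,3}$ to $\Pi$. By (F4), there are $k\ne k'$ and $j\ne j'$ such that the path from $z_k$ to $e_j$ meets the path from $z_{k'}$ to $e_{j'}$.

Let $w$ be a common point, at parameters $s$ and $s'$ on the two paths. Convexity, (11) and Lemma 5(i) give
$$\ell_j(w)\le28\eta-2s,\qquad\ell_{j'}(w)\le28\eta-2s'.$$
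By Lemma 5(ii) with $t=28\eta$, both losses are at least $-392\eta$. Hence $s,s'\le210\eta$. Using (11) again,
$$\frac D{18}\le\rho(z_k,z_{k'})\le(s+s')D\le420\eta D=0.042\,D.$$
Since $D>0$, this is a contradiction.

**Proof of (b).** Suppose all $c_i=\ell_i\circ\Phi$ are convex. Pick $x_j\in\Phi^{-1}(e_j)$, and put $m_j=\frac13x_j+\frac23x_{j+1}$. The derivation of (10) gives $c_i(m_j)\le28\eta$ for all $i$ and $j$.

For every $j$, the centroid $\bar x=(x_1+x_2+x_3)/3$ can be written as
$$\bar x=\tfrac14x_j+\tfrac14m_j+\tfrac12m_{j+1}.$$
Convexity gives $c_j(\bar x)\le-\frac12+28\eta$ for all three $j$. This contradicts Lemma 5(ii) at the point $\Phi(\bar x)$ with $t=\eta$. ∎

**Remark:** Part (b) holds in every dimension $d\ge2$. Add $\|w'\|^2$, with $w'\in\mathbb R^{d-2}$, to each loss. The result is again a PL family, and in the proof of Lemma 5 the added term is absorbed into $y$.
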